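\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

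\title{Spectral Graph Matching without Random Graphs:\\
Adversarial Noise up to the Identifiability Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of efficient graph matching at constant noise is built on graphs with random edges. We give a spectral method that allows a deterministic graph and adversarial noise. The only randomness it needs is a label at each vertex with a constant number of bits of entropy. The method builds a similarity matrix from leading singular vectors of Kronecker products restricted to equally labeled pairs. It is a greedy descent on a ridge-regularized relaxation of the quadratic assignment problem.

Let $G$ be any $d$-regular graph with $d\gtrsim\log^3 n$ and nontrivial eigenvalues $O(\sqrt d)$, and let $D$ be the smallest Hamming distance between two of its neighborhoods. We recover the vertex correspondence exactly, in polynomial time, after an adversary who sees the labels has changed up to $D/2-\eps d$ edges at every vertex and a small constant fraction of the labels. At $D/2$, recovery is impossible. The main ingredient is a random paving theorem for Kronecker squares of deterministic matrices. We also obtain a result that needs no labels: every orthogonally invariant ensemble of bounded normalized spectrum can be matched exactly under arbitrary noise of small constant operator norm.
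\end{abstract}

\tableofcontents

\section{Introduction}

In graph matching, one observes two graphs on $n$ vertices, with weighted adjacency matrices $A$ and $B$, and looks for the correspondence under which they agree best. With $B^\pi_{ij}=B_{\pi(i),\pi(j)}$, this is the quadratic assignment problem
\begin{equation}\label{eq:qap}
\min_{\pi}\ \|A-B^\pi\|_F^2 .
\end{equation}
Maximizing the agreement is hard to approximate \cite{MMS}. Under a standard hypothesis on random XOR formulas, the problem stays hard for nearly isomorphic graphs \cite{OWWZ}.

Positive results have therefore concentrated on random graphs. Fan, Mao, Wu and Xu \cite{FMWX1,FMWX2} showed that their spectral method GRAMPA matches a Gaussian Wigner matrix $A$ with $A+\sigma Z$ for $\sigma\lesssim1/\log n$, as do degree profiles \cite{DMWX}. Constant noise has since been reached for Erd\H os--R\'enyi graphs and Gaussian matrices \cite{MRT,MWXY,DL1,DL2,CWY}, and for high-dimensional geometric models \cite{NSX,HJLL}. Independent edges with arbitrary probabilities are treated in \cite{DFW} at correlation $1-O(\log^{-2}n)$. Random graphs with vertex attributes are studied in \cite{YG,HTY}, and \cite{Li} lets an adversary overwrite a principal submatrix of size $n/\mathrm{polylog}(n)$ in the Gaussian model.

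Much less is known when the graph is not random. The guarantees of \cite{ABK} for the doubly stochastic relaxation are deterministic, but the noise they tolerate is limited by the smallest eigenvalue gap, so it is polynomially small. The smoothed analysis of \cite{AKM} concerns exact isomorphism. The gap matters, because the appeal of GRAMPA rests partly on its performance on real networks \cite[Section 4]{FMWX1}. Its Gaussian analysis, by contrast, uses uniformly random eigenvectors together with a few properties of the spectrum \cite[Proposition 3.1]{FMWX1}. We show that a bound on the spectrum is enough, with no assumption on the eigenvectors, once each vertex carries a few random bits.

\subsection{Deterministic graph matching with vertex labels}

Let $G$ be a fixed graph on $[n]$. Each vertex $i$ has a label $\ell(i)$ in a finite alphabet. We call the labels \emph{$q$-spread} if they are independent and
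\[
\p\{\ell(i)=a\}\le q\qquad\text{for all $i$ and $a$.}
\]
Their laws may be unknown, may differ between vertices, and may depend on $G$. An adversary inspects $(G,\ell)$, edits edges and labels, and renames the vertices by a permutation $\pi^*$. We observe $(G,\ell)$ and the result $(H,\ell')$, and must find $\pi^*$.

We are mainly interested in constant $q$. A label may then leave $\Omega(n)$ candidates for each vertex. Some such information is necessary, since $G$ may be vertex-transitive.

Let $N_G(i)$ be the neighborhood of $i$, and put
\[
D=D(G)=\min_{i\ne k}|N_G(i)\,\triangle\,N_G(k)|.
\]

\begin{theorem*}[Informal statement]
Let $G$ be any $d$-regular graph with $d\ge C\log^3n$ whose nontrivial eigenvalues are $O(\sqrt d)$, and let $q$ be a small constant. With high probability over the labels, a polynomial-time spectral algorithm recovers $\pi^*$ exactly against every adversary that changes at most $D/2-\eps d$ edges at each vertex and a small constant fraction of the labels. No algorithm tolerates $D/2$ changes per vertex.
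\end{theorem*}

For a non-bipartite Ramanujan graph without $4$-cycles, $D=2d-2$. The adversary may then delete $99\%$ of the edges at every vertex, or rewire $49\%$ of them. For a Paley graph, $D=(n-1)/2$, and the adversary may flip $24\%$ of the entries in every row.

These budgets are far larger than the $\sqrt d$ fluctuations of the neighbor counts used by signature methods. Also, if $G$ and $H$ are both regular, the GRAMPA similarity matrix is a multiple of the all-ones matrix. To our knowledge, no polynomial-time guarantee was known for this class of graphs at any constant level of adversarial noise.

Labels can sometimes be read off the matrix itself. In Section \ref{sec:invariant} we use this to match orthogonally invariant matrices, with no side information, under arbitrary noise of small constant norm.

\subsection{A greedy spectral method}

Call a symmetric matrix \emph{normalized} if each row has Euclidean norm at most $1$. Define
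\[
\cX(\ell,\ell')=\{X\in\R^{n\times n}:\ X_{ij}=0\text{ whenever }\ell(i)\ne\ell'(j)\},
\]
and let $\cP$ be the orthogonal projection onto this space. Algorithm \ref{alg:main} maintains a finite family of pairs $X_r,Y_r\in\cX(\ell,\ell')$ and the residual
\begin{equation}\label{eq:residual}
R=B-\sum_r X_r^\top AY_r .
\end{equation}

\begin{algorithm}[ht]
\caption{Similarity matrix by greedy spectral descent}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} normalized $A\ne0$ and $B$, labels $\ell,\ell'$, and $\eta\in(0,1)$.
\STATE Start from the empty family and set $h=\eta/\|A\|^2$. Apply the next two moves, in any order, until neither is available.
\STATE \emph{Add.} If the map $Y\mapsto\cP(AYR^\top)$ on $\cX(\ell,\ell')$ has norm greater than $2\eta$, take its leading left and right singular vectors $X,Y$, of unit Frobenius norm. Append $(\sqrt h\,X,\sqrt h\,Y)$ to the family.
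\STATE \emph{Reset.} If $\sum_r\|X_r\be_j\|^2>2/\eta$ for some $j$, set column $j$ of every $X_r$ to zero. The same rule applies to the matrices $Y_r$.
\STATE \textbf{Output:} the similarity matrix $\hX_{ij}=\sum_r (X_r)_{ij}^2$.
\end{algorithmic}
\end{algorithm}

The large entries of $\hX$ give a bounded list of candidates for each vertex. Algorithm \ref{alg:round} below rounds these lists to permutations.

Taking the leading eigenvector of an affinity matrix on candidate pairs is a heuristic of Leordeanu and Hebert \cite{LH}. The condition $X\in\cX(\ell,\ell')$ says that $X$ intertwines the two diagonal matrices of labels, a device used in shape matching by Nogneng and Ovsjanikov \cite{NO}. A single eigenvector is not enough here, because the adversary can create a spurious one. Algorithm \ref{alg:main} subtracts what it has explained and continues.

\subsection{Relation to regularized quadratic relaxations}

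If $\Pi$ is the matrix of $\pi$, the objective in \eqref{eq:qap} is $\|B-\Pi^\top A\Pi\|_F^2$. Both moves of Algorithm \ref{alg:main} decrease its relaxation
\begin{equation}\label{eq:objective}
\Big\|B-\sum_rX_r^\top AY_r\Big\|_F^2+\eta\sum_r\big(\|X_r\|_F^2+\|Y_r\|_F^2\big).
\end{equation}
In the variable $\Theta=\sum_r\mathrm{vec}(X_r)\mathrm{vec}(Y_r)^\top$, minimizing \eqref{eq:objective} is a convex least squares problem with a nuclear norm penalty \cite{SRJ}. As in \cite{FMWX1}, the ridge term is essential, and we do not show that the solution is close to a permutation. We show that it puts visible weight on the correct pairs.

The reason is as follows. Take $\pi^*=\mathrm{id}$. When the algorithm stops, $R$ has little correlation with $A$. Any correlation between $B$ and $A$ must therefore be carried by $\sum_rX_r^\top AY_r$. We prove that, for random labels, $X^\top AY$ can correlate with $A$ only through the diagonals of $X$ and $Y$. This is a property of $(A,\ell)$ alone, which is why $B$ can be adversarial.

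The greedy scheme follows the weak regularity method of Frieze and Kannan \cite{FK}. That method has also been used for list decoding of codes \cite{JST}.

\subsection{Notation}

We identify a graph with its adjacency matrix. The matrix of a permutation $\pi$ has $\Pi_{i,\pi(i)}=1$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\circ$ for the entrywise product. A normalized $A$ satisfies $\|A\circ A\|\le1$, since the row sums of $A\circ A$ are at most $1$. The symbols $\be_i,\bone,\bI,\bJ$ denote the coordinate vectors, the all-ones vector, the identity and $\bone\bone^\top$. For a random variable $\xi$, put $\E_p\,\xi=(\E|\xi|^p)^{1/p}$. The letter $C$ denotes universal constants. We assume $n\ge4$, and count an eigendecomposition as a polynomial-time operation.

\section{Main results}

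We state the theorem for graphs, derive it from three results on general weighted matrices, and then turn to matrices without labels.

\subsection{Regular graphs with random labels}

Say that $\pi$ has a \emph{label error} at $i$ if $\ell(i)\ne\ell'(\pi(i))$.

\begin{theorem}\label{thm:graph}
For each $\eps\in(0,1)$ there are $c=c(\eps)>0$ and a polynomial-time algorithm with the following property. Let $G$ be $d$-regular, let $\lambda=\|G-\frac dn\bJ\|$, and let $\ell$ be $q$-spread, where
\begin{equation}\label{eq:conditions}
\lambda\le\frac{c\,d}{\log^{3/2}n},\qquad q\le c\Big(\frac{\sqrt d}{\lambda}\Big)^8 .
\end{equation}
Then, with probability at least $1-n^{-4}$, the following holds simultaneously for all graphs $H$, labels $\ell'$ and permutations $\pi^*$. If
\begin{equation}\label{eq:budget}
\max_i\sum_k|H^{\pi^*}_{ik}-G_{ik}|\le \frac D2-\eps d
\quad\text{and}\quad \pi^*\text{ has at most $cn$ label errors},
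\end{equation}
then the algorithm returns $\pi^*$ on input $(G,\ell,H,\ell')$.
\end{theorem}

Thus $8\log_2(\lambda/\sqrt d)+O_\eps(1)$ bits per vertex suffice. When $\lambda=O(\sqrt d)$, this is the informal statement above.

The radius $D/2$ is optimal for every regular $G$ and every $\ell$. Take vertices $i,k$ attaining $D$. Delete their edges to vertices that are not common neighbors, keeping the edge $ik$ if it is present, and give $k$ the label of $i$. No vertex loses more than $D/2$ edges, and at most one label changes. The transposition of $i$ and $k$ is an automorphism of the resulting labeled graph, so two permutations explain the data equally well.

\subsection{Proof outline for Theorem \ref{thm:graph}}

All the randomness enters through the following property. It can be checked on a given instance by computing one operator norm.

\begin{definition}
The pair $(A,\ell)$ is \emph{$\tau$-rigid} if, for all $X,Y\in\cX(\ell,\ell)$,
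\begin{equation}\label{eq:rigid}
\Big|\ip{X}{AYA}-\sum_{i,k}A_{ik}^2X_{ii}Y_{kk}\Big|\le\tau\|X\|_F\|Y\|_F .
\end{equation}
\end{definition}

\begin{theorem}[Random labels give rigidity]\label{thm:rigid}
Let $A$ be any fixed symmetric matrix and let $\ell$ be $q$-spread. With probability at least $1-n^{-4}$, the pair $(A,\ell)$ is $\tau$-rigid with
\[
\tau=C\big(\|A\|^2q^{1/4}+\|A\|\,\|A\|_\infty\log^{3/2}n\big).
\]
\end{theorem}

The first term has no logarithm, which is what allows a bounded alphabet. The theorem is a counterpart for $A\otimes A$ of the random paving theorem of Bourgain and Tzafriri \cite{BT}, and its proof uses their extrapolation argument as presented by Tropp \cite{Tro08}. Here the selected subset of the $n^2$ coordinates is determined by only $n$ independent variables. The conclusion resembles the spectral gap of a quantum expander, known for random unitary matrices \cite{Has}.

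The next two results are deterministic.

\begin{theorem}[The correct pairs receive weight]\label{thm:list}
Let $A,B$ be normalized, let $(A,\ell)$ be $\eta^2$-rigid, and let $\ell'$ be arbitrary. Algorithm \ref{alg:main} stops after at most $n+n\|A\|^2/\eta^2$ moves, and each column of $\hX$ has at most $2/\eta^4$ entries that are at least $\eta^3$. For any permutation $\pi$, set
\[
V=\{i:\ell(i)=\ell'(\pi(i))\},\qquad U=\{i\in V:\hX_{i,\pi(i)}<\eta^3\}.
\]
Then the $U\times V$ submatrix of $A\circ B^\pi$ has operator norm at most $6\eta$.
\end{theorem}

Apply this submatrix to the all-ones vector. For any $\rho>0$, all but $(6\eta/\rho)^2n$ of the vertices $i\in V$ with $\sum_{k\in V}A_{ik}B^\pi_{ik}\ge\rho$ appear on the list of $\pi(i)$. This covers arbitrarily small constant correlation, even when most labels are corrupted.

Neither regularity nor expansion has been used so far. Suppose that $G$ has maximum degree $d$ and that no eigenvalue of $G/\sqrt d$ has modulus in $(\kappa,T)$. Let $A$ be the spectral part of $G/\sqrt d$ with modulus at most $\kappa$. Then $A$ is normalized. The remainder $A'$ satisfies $|A'|\preceq G^2/(dT)$, where $|A'|=(A'^2)^{1/2}$, so its entries are at most $1/T$ in absolute value. Hence $\|A\|_\infty\le d^{-1/2}+1/T$. For bounded $\kappa$, Theorems \ref{thm:rigid} and \ref{thm:list} apply to $A$ with constant $q$ whenever $\min(\sqrt d,T)\gg\log^{3/2}n$, however many outlying eigenvalues there are.

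Exact recovery needs two more conditions. Call $A$ \emph{$\delta$-mixing} if $\|A\circ A-\frac sn\bJ\|\le\delta$ for some $s\in[0,1]$. Call $\pi$ \emph{$\eps$-stable} for $(A,B)$ if
\begin{equation}\label{eq:stable}
(AB^\pi)_{jj}\ge\eps+\max\Big\{0,\ \max_{i\ne j}(AB^\pi)_{ij}\Big\}\qquad\text{for all }j.
\end{equation}
Stability says that once the coordinates are aligned by $\pi$, each row of $B$ prefers its own partner by a margin.

\begin{theorem}[Finding all stable matchings]\label{thm:exact}
For $\eps\in(0,1)$, put
\begin{equation}\label{eq:parameters}
\beta=\frac{\eps^3}{500},\qquad \eta=\frac{\eps\beta}{7},\qquad L=\frac{2}{\beta\eta^4},\qquad \delta=\delta(\eps)=\frac{\beta^2}{2L^2}.
\end{equation}
Let $A$ be normalized and $\delta$-mixing, and let $(A,\ell)$ be $\delta$-rigid. For every normalized $B$ and every $\ell'$, Algorithm \ref{alg:round} returns $O_\eps(1)$ permutations in time $O_\eps(n^C)$. They include every $\eps$-stable permutation with at most $\delta n$ label errors.
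\end{theorem}

To choose among these permutations we use the following criterion.

\begin{lemma}\label{lem:unique}
In the setting of Theorem \ref{thm:exact}, let $\pi_1,\pi_2$ be $\eps$-stable, with at most $\delta n$ label errors each. Put $\omega=\pi_2^{-1}\pi_1$, and suppose that
\begin{equation}\label{eq:criterion}
\sum_kA_{ik}A^\omega_{ik}\ge(A^2)_{i,\omega(i)}+\eps\qquad\text{whenever }\omega(i)\ne i .
\end{equation}
Then $\pi_1=\pi_2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:graph}]
Let $\delta=\delta(\eps/2)$ and $\theta=d/n$, and set
\[
A=\frac{G-\theta\bJ}{\sqrt d},\qquad B=\frac{H}{\sqrt{2d}}.
\]
Each row of $A$ has squared norm $1-\theta$. Since $D\le2d$, condition \eqref{eq:budget} makes $B$ normalized. Moreover,
\[
\|A\|=\frac{\lambda}{\sqrt d},\qquad \|A\|_\infty\le\frac1{\sqrt d},\qquad
A\circ A-\frac{1-\theta}{n}\bJ=\frac{1-2\theta}{d}(G-\theta\bJ).
\]
Take $c\le\delta$ sufficiently small. By \eqref{eq:conditions}, $A$ is $\delta$-mixing. By Theorem \ref{thm:rigid}, $(A,\ell)$ is $\delta$-rigid with probability at least $1-n^{-4}$. We work on this event.

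Every permutation satisfying \eqref{eq:budget} is $(\eps/2)$-stable. To check this, rename the vertices of $H$ so that the permutation is the identity. For $i\ne j$, regularity of $G$ and the triangle inequality give
\[
(AB)_{jj}-(AB)_{ij}
=\frac{|N_G(i)\triangle N_H(j)|-|N_G(j)\triangle N_H(j)|}{2\sqrt2\,d}
\ge\frac{D-2(D/2-\eps d)}{2\sqrt2\,d}=\frac{\eps}{\sqrt2}.
\]
The columns of $AB$ sum to zero. Averaging over $i$ therefore gives $(AB)_{jj}\ge(1-1/n)\eps/\sqrt2\ge\eps/2$.

So $\pi^*$ is among the permutations of Theorem \ref{thm:exact}. The algorithm returns any of them that satisfies \eqref{eq:budget}. If both $\pi_1$ and $\pi_2$ do, then $G$ and $G^\omega$ differ in at most $D-2\eps d$ entries of each row. For $\omega(i)\ne i$, it follows that
\[
\sum_kA_{ik}A^\omega_{ik}\ge1-\theta-\frac{D}{2d}+\eps,\qquad (A^2)_{i,\omega(i)}\le1-\theta-\frac D{2d}.
\]
Lemma \ref{lem:unique} gives $\pi_1=\pi_2$.
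\end{proof}

\subsection{Orthogonally invariant model}\label{sec:invariant}

When the eigenvectors are uniformly random, the weighted degrees $A\bone$ can serve as labels.

\begin{theorem}\label{thm:invariant}
For each $\kappa\ge1$ there are $\sigma_0>0$ and a randomized polynomial-time algorithm with the following property. Let $A=O\Lambda O^\top$, where $O$ is Haar distributed on the orthogonal group and $\Lambda$ is any diagonal matrix with
\[
\Tr\Lambda=0,\qquad \Tr\Lambda^2=n,\qquad\|\Lambda\|\le\kappa .
\]
With probability $1-o(1)$, uniformly in $\Lambda$, the following holds for all symmetric $B$ and all $\pi^*$. If $\|B^{\pi^*}-A\|\le\sigma_0$, then the algorithm returns $\pi^*$ on input $(A,B)$.
\end{theorem}

The spectrum need not have a density, and the noise may depend on $A$. After centering, scaling and conditioning on the eigenvalues, the theorem covers the Gaussian Wigner model of \cite{FMWX1} at small constant $\sigma$. It also covers the row permutation in their Gaussian bipartite model, by applying it to the two Gram matrices. For Wigner matrices with independent Gaussian noise, \cite{DL1} tolerates any constant $\sigma$, and \cite{NSX,HJLL} treat Gram matrices of Gaussian or spherical vectors with random noise. What Theorem \ref{thm:invariant} adds is an arbitrary spectrum and arbitrary noise.

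\section{Proofs}

Section \ref{sec:rigid} proves Theorem \ref{thm:rigid}, and Section \ref{sec:list} proves Theorem \ref{thm:list}. Section \ref{sec:round} proves Theorem \ref{thm:exact} and Lemma \ref{lem:unique}. Section \ref{sec:invproof} proves Theorem \ref{thm:invariant}.

\subsection{Rigidity under random labels}\label{sec:rigid}

\subsubsection{Random restrictions of a block matrix}

We first check that the argument of \cite{BT,Tro08} works when entries are replaced by blocks of any size.

\begin{lemma}\label{lem:block}
Let $(E_\alpha)$ and $(F_\gamma)$ be two families of coordinate projections on $\R^m$, with disjoint supports within each family. Let $\|M\|\le1$ and $\|E_\alpha MF_\gamma\|\le\mu$ for all $\alpha,\gamma$. Put $Q_s=\sum_\alpha\xi_\alpha E_\alpha$ and $Q_s'=\sum_\gamma\xi'_\gamma F_\gamma$, where all coefficients are independent Bernoulli variables of mean $s$. For each integer $p\ge\max(1,\log m)$,
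\[
\E_{2p}\|Q_sMQ_s'\|\le C\big(s^{1/4}+p^{3/2}\mu\big).
\]
\end{lemma}

\begin{proof}
We may assume $\mu\le p^{-3/2}$. For each $\alpha$,
\[
\|E_\alpha MQ_s'\|^2=\Big\|\sum_\gamma\xi_\gamma'E_\alpha MF_\gamma M^\top E_\alpha\Big\|.
\]
The summands are positive semidefinite with norm at most $\mu^2$, and the mean of the sum has norm at most $s$. At most $m\le e^p$ of the $E_\alpha$ are nonzero, so Lemma \ref{lem:chernoff} gives
\[
\E_p\max_\alpha\|E_\alpha MQ_s'\|^2\le C(s+p\mu^2).
\]
Apply Lemma \ref{lem:chernoff} again, conditionally on $Q_s'$, to $\sum_\alpha\xi_\alpha Q_s'M^\top E_\alpha MQ_s'$. This yields
\begin{equation}\label{eq:sparse}
\E_p\|Q_sMQ_s'\|^2\le C(ps+p^2\mu^2).
\end{equation}
Let $s_0=p^{-2}$. If $s\le s_0$, then $ps\le\sqrt s$ and \eqref{eq:sparse} proves the lemma.

For larger $s$, consider
\[
f(s)=\E\Tr\big[(Q_sMQ_s'M^\top)^p\big]=\sum_{k=0}^{2p}c_ks^k .
\]
This is a polynomial because each term of the expanded trace contains at most $2p$ Bernoulli variables. The trace is the sum of the $2p$-th powers of the singular values of $Q_sMQ_s'$. Hence $0\le f\le m$ on $[0,1]$, and \eqref{eq:sparse} gives $f\le mC^ps_0^{p/2}$ on $[0,s_0]$. Lemma \ref{lem:poly}, applied on both intervals, gives
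\[
|c_k|\le mC^p\min\big(1,\,s_0^{p/2-k}\big).
\]
Let $s\in[s_0,1]$. Use the first bound for $k\ge p/2$ and the second for $k<p/2$. In both cases $|c_k|s^k\le mC^ps^{p/2}$. Therefore $\E\|Q_sMQ_s'\|^{2p}\le f(s)\le(2p+1)mC^ps^{p/2}$, and we take $2p$-th roots.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:rigid}}

By scaling, assume $\|A\|=1$. Put $\mu=\|A\|_\infty$ and $p=\lceil3\log n\rceil$. View $n\times n$ matrices as vectors indexed by pairs. The map $Y\mapsto AYA$ then has matrix
\[
T=A\otimes A,\qquad T_{(i,j),(k,l)}=A_{ik}A_{jl}.
\]
Let $P_0$ be the coordinate projection onto the pairs $(i,i)$, and $P$ the one onto the pairs $(i,j)$ with $i\ne j$ and $\ell(i)=\ell(j)$. The sum in \eqref{eq:rigid} is the bilinear form of $P_0TP_0$. So \eqref{eq:rigid} holds with $\tau=2\|P_0TP\|+\|PTP\|$. By Markov's inequality, it suffices to prove
\begin{equation}\label{eq:goal}
\E_{2p}\|P_0TP\|+\E_{2p}\|PTP\|\le C\big(q^{1/4}+p^{3/2}\mu\big).
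\end{equation}

\paragraph{Splitting the vertices.}
Assign each vertex uniformly and independently to one of $I_1,I_2,I_3$, and write $\E_I$ for the average over this assignment. For a vertex $i$ and a label $a$, let $E_{i,a}$ project onto $\{(i,j):j\in I_3,\ \ell(j)=a\}$. These projections have disjoint supports. Set
\[
P_t=\sum_{i\in I_t}E_{i,\ell(i)},\qquad t=1,2.
\]
Let $\mathcal F$ be generated by the assignment and the labels on $I_3$. Given $\mathcal F$, the $E_{i,a}$ are fixed, and the labels on $I_1\cup I_2$ remain independent and $q$-spread.

\paragraph{Bounding $P_0TP$.}
We have $P=9\,\E_IP_2$. Given $\mathcal F$,
\[
P_0TP_2TP_0=\sum_{k\in I_2}P_0TE_{k,\ell(k)}TP_0
\]
is a sum of independent positive semidefinite matrices, and its mean has norm at most $q$. The nonzero part of $P_0TE_{k,a}$ has entries $A_{ik}A_{il}$, indexed by $i$ and $l$. It is a submatrix of $\diag(A\be_k)A$, so its norm is at most $\mu$. Lemma \ref{lem:chernoff} and Jensen's inequality give $\E_{2p}\|P_0TP\|\le C(q+p\mu^2)^{1/2}$.

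\paragraph{Repeated indices in $PTP$.}
Let $\bar A$ be $A$ with its diagonal set to zero, and $\bar T=\bar A\otimes\bar A$. Then $\|\bar A\|\le2$ and $\|T-\bar T\|\le3\mu$. Let $T'$ keep only those entries of $\bar T$ for which $i,j,k,l$ are distinct. In a nonzero entry of $P\bar TP$, the only possible coincidences are $i=l$ and $j=k$. For $X,Y$ in the range of $P$, inclusion--exclusion gives
\begin{align*}
\ip{X}{(\bar T-T')Y}={}&\sum_i\Big(\sum_jX_{ij}\bar A_{ji}\Big)\Big(\sum_k\bar A_{ik}Y_{ki}\Big)\\
&+\sum_j\Big(\sum_iX_{ij}\bar A_{ij}\Big)\Big(\sum_l\bar A_{jl}Y_{jl}\Big)-\sum_{i,j}\bar A_{ij}^2X_{ij}Y_{ji}.
\end{align*}
By Cauchy--Schwarz, $\|P(\bar T-T')P\|\le2b+\mu^2$, where
\[
b=\max_i\sum_{k\ne i:\ \ell(k)=\ell(i)}A_{ik}^2\le1.
\]
For each $i$, condition on $\ell(i)$ and use Lemma \ref{lem:chernoff} in dimension one. Since $n\le e^p$, this gives $\E_p\,b\le C(q+p\mu^2)$. As $b\le\sqrt b$, we obtain $\E_{2p}\,b\le C(q+p\mu^2)^{1/2}$.

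\paragraph{Distinct indices in $PTP$.}
A nonzero entry of $P_1\bar TP_2$ has $i\in I_1$, $k\in I_2$ and $j,l\in I_3$ with $j\ne l$. Its four indices are therefore distinct, and
\[
PT'P=81\,\E_I[P_1\bar TP_2].
\]
Condition on $\mathcal F$. Each vertex $i$ selects exactly one of the blocks $E_{i,a}$. We replace this by an independent selection of all blocks.

For $i\in I_1\cup I_2$, let $\ell_1(i)=\ell(i),\ell_2(i),\ell_3(i),\dots$ be independent with the same law. Let $\nu_i$ be an independent Poisson variable of mean $1$. By Poisson thinning, the events $a\in\{\ell_1(i),\dots,\ell_{\nu_i}(i)\}$ are independent over all $(i,a)$, and each has probability at most $q$. Their indicators can be coupled to lie below independent Bernoulli variables $\xi_{i,a}$ of mean $q$. Thus
\[
\widetilde P_t:=\sum_{i\in I_t:\ \nu_i\ge1}E_{i,\ell(i)}\ \preceq\ Q^{(t)}:=\sum_{i\in I_t}\sum_a\xi_{i,a}E_{i,a}.
\]
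The average of $\widetilde P_1\bar T\widetilde P_2$ over the $\nu_i$ is $(1-e^{-1})^2P_1\bar TP_2$. Passing to a submatrix does not increase the norm, so Jensen's inequality gives, conditionally on $\mathcal F$,
\[
\E_{2p}\|P_1\bar TP_2\|\le3\,\E_{2p}\|Q^{(1)}\bar TQ^{(2)}\|.
\]
Each block $E_{i,a}\bar TE_{k,a'}$ is $\bar A_{ik}$ times a submatrix of $\bar A$, so it has norm at most $2\mu$. Lemma \ref{lem:block}, with $M=\bar T/4$ and $m=n^2$, bounds the right side by $C(q^{1/4}+p^{3/2}\mu)$. Averaging over $\mathcal F$ and collecting the three estimates proves \eqref{eq:goal}. \qed

\subsection{Analysis of the similarity matrix}\label{sec:list}

We prove Theorem \ref{thm:list}.

\paragraph{Termination.}
The objective \eqref{eq:objective} is nonnegative and starts at $\|B\|_F^2\le n$. In an Add move, $\ip{X^\top AY}{R}=\ip{X}{AYR^\top}>2\eta$ and $\|X^\top AY\|_F\le\|A\|$. The objective changes by at most
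\[
-4h\eta+h^2\|A\|^2+2h\eta=-\eta^2/\|A\|^2 .
\]
A Reset move replaces one row or column of $R$ by the corresponding one of $B$. It raises $\|R\|_F^2$ by at most $1$ and lowers the penalty by more than $2$. This bounds the number of moves. At termination,
\begin{equation}\label{eq:terminal}
|\ip{X^\top AY}{R}|\le2\eta\|X\|_F\|Y\|_F,\qquad
\sum_r\|X_r\be_j\|^2\le\frac2\eta,\qquad\sum_r\|Y_r\be_j\|^2\le\frac2\eta
\end{equation}
for all $X,Y\in\cX(\ell,\ell')$ and all $j$. In particular, each column of $\hX$ sums to at most $2/\eta$, which bounds the number of its large entries.

\paragraph{The missed vertices.}
Conditions \eqref{eq:residual} and \eqref{eq:terminal} are preserved when the vertices of $B$ are renamed, so we may take $\pi=\mathrm{id}$. Let $x,y$ be unit vectors supported on $U$ and $V$ respectively. Put $X_r'=X_r\diag(x)$ and $Y_r'=Y_r\diag(y)$. By \eqref{eq:residual},
\[
x^\top(A\circ B)y=\ip{\diag(x)A\diag(y)}{R}+\sum_r\ip{X_r'}{AY_r'A}.
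\]
Since $\ell=\ell'$ on $V$, both $\diag(x)$ and $\diag(y)$ lie in $\cX(\ell,\ell')$. The first term is therefore at most $2\eta$. For the same reason, $X_r',Y_r'\in\cX(\ell,\ell)$. By \eqref{eq:terminal} and the definition of $U$,
\[
\sum_r\|X_r'\|_F^2\le\frac2\eta,\qquad\sum_r\|Y_r'\|_F^2\le\frac2\eta,\qquad
\sum_{r,i}(X_r')_{ii}^2=\sum_ix_i^2\hX_{ii}\le\eta^3 .
\]
Now use rigidity, $\|A\circ A\|\le1$, and Cauchy--Schwarz over $r$:
\[
\sum_r\ip{X_r'}{AY_r'A}\le\sqrt{\eta^3}\sqrt{\frac2\eta}+\eta^2\cdot\frac2\eta\le4\eta .
\]
Hence $x^\top(A\circ B)y\le6\eta$. \qed

\subsection{Rounding to permutations}\label{sec:round}

We work in the setting of Theorem \ref{thm:exact}. The parameters \eqref{eq:parameters} satisfy $\delta\le\eta^2\le\eta\le\beta$. Algorithm \ref{alg:round} combines subspace enumeration \cite{Kol} with the projected power iteration \cite{OV,ABT}.

\begin{algorithm}[ht]
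\caption{Rounding}\label{alg:round}
\begin{algorithmic}[1]
\STATE Run Algorithm \ref{alg:main} and set $\cL=\{(i,j):\hX_{ij}\ge\eta^3\}$. Empty every row of $\cL$ that has more than $L$ pairs.
\STATE Form the symmetric $\cL\times\cL$ matrix $M_{(i,j),(k,l)}=A_{ik}B_{jl}$. In the span of its eigenvectors with eigenvalues of modulus at least $\beta$, take a grid $\cN$ that is a $\beta\sqrt n$-net of the ball of radius $L\sqrt n$.
\STATE For each $z\in\cN$, find a partial matching in $\cL$ of maximum weight under $z$, and complete it arbitrarily to a permutation matrix $\Pi$.
\STATE For each such $\Pi$, repeat $\lceil\log n\rceil$ times: replace $\Pi$ by a permutation matrix $\Pi'$ maximizing $\ip{\Pi'}{A\Pi B}$. Output all the resulting permutations.
\end{algorithmic}
\end{algorithm}

\subsubsection{The net has bounded size}

Every row and column of $\cL$ contains at most $L$ pairs. The next lemma adapts the local-to-global correlation argument of Barak, Raghavendra and Steurer \cite{BRS}.

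\begin{lemma}\label{lem:rank}
We have $\|M\|\le L$, and at most $4L^2/\beta^2$ eigenvalues of $M$ have modulus at least $\beta$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $\sum_{(k,l)\in\cL}|A_{ik}B_{jl}|\le L$, which gives the first claim.

Suppose $M$ has $r\ge1$ eigenvalues that are at least $\beta$. Place corresponding orthonormal eigenvectors in the columns of a matrix, and let $v_\alpha\in\R^r$, $\alpha\in\cL$, be its rows. Then $\sum_\alpha v_\alpha v_\alpha^\top=\bI_r$. Omit the indices with $v_\alpha=0$, write $\alpha=(i,j)$ and $\gamma=(k,l)$, and put
\[
\Gamma_{\alpha\gamma}=\frac{\ip{v_\alpha}{v_\gamma}^2}{\|v_\alpha\|\|v_\gamma\|}.
\]
The matrix $\Gamma$ is positive semidefinite with trace $r$. By symmetry and the AM--GM inequality,
\[
\sum_{\alpha,\gamma}\Gamma_{\alpha\gamma}\le\sum_{\alpha,\gamma}\frac{\ip{v_\alpha}{v_\gamma}^2}{\|v_\alpha\|^2}\le|\cL|\le Ln .
\]
For any $n\times n$ matrix $S$, the matrices $(S_{ik})_{\alpha,\gamma}$ and $(S_{jl})_{\alpha,\gamma}$ have norm at most $L\|S\|$, because each vertex occurs at most $L$ times. Using this with $\|B\circ B\|\le1$ and the mixing condition,
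\begin{align*}
\beta^2r^2\le\Big(\sum_{\alpha,\gamma}A_{ik}B_{jl}\ip{v_\alpha}{v_\gamma}\Big)^2
&\le\Big(\sum_{\alpha,\gamma}B_{jl}^2\|v_\alpha\|\|v_\gamma\|\Big)\Big(\sum_{\alpha,\gamma}A_{ik}^2\Gamma_{\alpha\gamma}\Big)\\
&\le Lr\,(L+L\delta r).
\end{align*}
Since $L^2\delta=\beta^2/2$, we get $r\le2L^2/\beta^2$. Replacing $B$ by $-B$ handles the negative eigenvalues.
\end{proof}

Thus the grid can be taken of size $O_\eps(1)$. Also $\|A\|^2\le n$, so Algorithm \ref{alg:main} makes polynomially many moves. This proves the claims of Theorem \ref{thm:exact} on running time and output size.

\subsubsection{Local convergence}

\begin{lemma}\label{lem:local}
Let $\pi^*$ be $\eps$-stable, and let $\pi$ differ from $\pi^*$ on a set $S$ with $|S|\le\eps^2n/32$. If $\pi'$ maximizes $\ip{\Pi'}{A\Pi B}$, then it differs from $\pi^*$ on a set $S'$ with $|S'|\le|S|/4$.
\end{lemma}

\begin{proof}
Take $\pi^*=\mathrm{id}$. Stability, followed by the optimality of $\pi'$, gives
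\begin{align*}
\eps|S'|&\le\ip{\bI-\Pi'}{AB}\le\ip{\bI-\Pi'}{A(\bI-\Pi)B}\\
&=\sum_{i\in S',\,k\in S}A_{ik}\big(B_{ik}-B_{i,\pi(k)}-B_{\pi'(i),k}+B_{\pi'(i),\pi(k)}\big)
\le4\sqrt{|S'|}\,\Big(\sum_{i\in S',\,k\in S}A_{ik}^2\Big)^{1/2}.
\end{align*}
By the mixing condition,
\[
\frac{\eps^2}{16}|S'|\le\frac{|S||S'|}{n}+\delta\sqrt{|S||S'|}.
\]
The first term on the right is at most half of the left side. Hence $|S'|\le(32\delta/\eps^2)^2|S|\le|S|/4$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:exact}}

Fix an $\eps$-stable permutation with at most $\delta n$ label errors, and rename the vertices of $B$ so that it is the identity. Let $U,V$ be as in Theorem \ref{thm:list}. Then
\[
\eps|U|\le\sum_{i\in U}(AB)_{ii}\le6\eta n+\sum_{k\notin V}\sum_i|A_{ik}B_{ik}|\le6\eta n+\delta n\le\eps\beta n .
\]
Step 1 starts with at most $2n/\eta^4$ pairs, so it empties at most $\beta n$ rows. The set $W=\{i:(i,i)\notin\cL\}$ therefore has size at most $\delta n+2\beta n\le3\beta n$.

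Let $x\in\R^\cL$ be the indicator of $\cM^*=\{(i,i):i\notin W\}$. Then $\|x\|\le\sqrt n$ and
\[
(Mx)_{(i,j)}=(AB)_{ij}-\sum_{k\in W}A_{ik}B_{jk}.
\]
The component of $Mx$ in the subspace of Step 2 has norm at most $L\sqrt n$, and the remaining component has norm at most $\beta\sqrt n$. So some $z\in\cN$ has $\|z-Mx\|\le2\beta\sqrt n$. For every partial matching $\cM\subseteq\cL$, Cauchy--Schwarz gives
\[
\sum_{(i,j)\in\cM}|z_{(i,j)}-(AB)_{ij}|\le2\beta n+\sum_{k\in W}\sum_{(i,j)\in\cM}|A_{ik}B_{jk}|\le2\beta n+|W|\le5\beta n .
\]
Let $\cM$ be the matching chosen for this $z$. Its weight is at least that of $\cM^*$, and $(AB)_{ii}\le1$, so
\[
\sum_{(i,j)\in\cM}(AB)_{ij}\ge\sum_{i\notin W}(AB)_{ii}-10\beta n\ge\Tr(AB)-13\beta n .
\]
By \eqref{eq:stable}, a column $j$ with $(j,j)\notin\cM$ contributes at most $(AB)_{jj}-\eps$ to the left side, whether or not it is matched. There are thus at most $13\beta n/\eps\le\eps^2n/32$ such columns. By Lemma \ref{lem:local}, each iteration of Step 4 divides the number of errors by at least $4$, so Step 4 ends at the identity. \qed

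\subsubsection{Proof of Lemma \ref{lem:unique}}

Let $S=\{i:\omega(i)\ne i\}$, which is the set where $\pi_1$ and $\pi_2$ differ. Let $S_0=\{i\in S:\ell(\omega(i))=\ell(i)\}$. Then $|S\setminus S_0|\le2\delta n$. Summing \eqref{eq:criterion} gives
\[
\eps|S|\le\sum_{i,k\in S}A_{ik}\big(A_{\omega(i),\omega(k)}-A_{\omega(i),k}\big).
\]
In this array, each row and each column has absolute sum at most $2$. Restricting both indices to $S_0$ changes the total by at most $8\delta n$. The restricted sum is $\ip{X}{AYA}$, where
\[
X=\sum_{i\in S_0}\be_i\be_{\omega(i)}^\top,\qquad Y=X-\sum_{i\in S_0}\be_i\be_i^\top .
\]
Both matrices lie in $\cX(\ell,\ell)$, and $X$ has zero diagonal. By rigidity, $\ip{X}{AYA}\le2\delta n$. Hence $|S|\le10\delta n/\eps\le\eps^2n/32$.

Since $\pi_1$ is stable, $\Pi_1$ itself maximizes $\ip{\Pi'}{A\Pi_1B}$. Lemma \ref{lem:local}, with $\pi^*=\pi_2$ and $\pi=\pi'=\pi_1$, gives $|S|\le|S|/4$. So $S$ is empty. \qed

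\subsection{Proof for the orthogonally invariant model}\label{sec:invproof}

We prove Theorem \ref{thm:invariant}. Put $\eps=1/8$ and $\delta=\delta(\eps)$. We will choose $K=K(\kappa)$ large and then $\sigma_0\le1/5$ small. All estimates below hold with probability $1-o(1)$, uniformly in $\Lambda$, on events that do not involve $B$.

The algorithm draws $(n_1,\dots,n_K)$ from the multinomial law with $n$ trials and $K$ equally likely outcomes. It gives label $1$ to the $n_1$ vertices with the smallest entries of $A\bone$, label $2$ to the next $n_2$, and so on. It defines $\ell'$ from $B\bone$ with the same counts. It then runs Algorithm \ref{alg:round} on $(A/2,B/2)$, and returns a candidate $\pi$ for which
\begin{equation}\label{eq:admissible}
\|B^\pi-A\|\le\sigma_0\quad\text{and}\quad\pi\text{ has at most $\delta n$ label errors.}
\end{equation}

\paragraph{Entries and mixing.}
Let $u=\bone/\sqrt n$. For a fixed unit vector $x$, the vector $O^\top x$ is uniform on the sphere. Concentration on the sphere \cite[Theorem 5.1.4]{Ver}, polarization and a union bound give
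\begin{equation}\label{eq:entries}
\|A\|_\infty+\|A^2-\bI\|_\infty+|u^\top Au|+|u^\top A^2u-1|\le C\kappa^2\sqrt{\frac{\log n}{n}}.
\end{equation}
In particular, $A/2$ and $B/2$ are normalized.

Let $S=A\circ A$ and fix $i\ne j$. Let $F$ be the $(n-2)\times2$ matrix formed by columns $i,j$ of $A$ without rows $i,j$. Its law is invariant under left multiplication by orthogonal matrices. We may therefore write $F=\Xi(\Xi^\top\Xi)^{-1/2}(F^\top F)^{1/2}$ with $\Xi$ standard Gaussian.

By Markov's inequality with a high moment, the empirical mixed moments of order at most four of the rows of $\Xi$ are within $n^{-1/4}$ of their means, except with probability $O(n^{-3})$. By \eqref{eq:entries}, $F^\top F=\bI_2+o(1)$. So $F=n^{-1/2}\Xi(\bI_2+o(1))$, and
\[
(S^2)_{ij}=\sum_kF_{k1}^2F_{k2}^2+O(\|A\|_\infty^4)=\frac{1+o(1)}{n}
\]
uniformly over $i\ne j$. Also $(S^2)_{ii}=o(1)$, so $\|S^2-\bJ/n\|=o(1)$. The row sums of $S$ are $1+o(1)$, so $\|(S-\bI)\bJ/n\|=o(1)$. Expanding $(S-\bJ/n)^2$ now gives
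\begin{equation}\label{eq:mix}
\|A\circ A-\bJ/n\|=o(1).
\end{equation}
Hence $A/2$ is $\delta$-mixing.

\paragraph{Separating the labels from the matrix.}
Let $A_0$ have the law of $A$. Write $A_0u=\theta_1u+\theta_2v_0$, with $\theta_2>0$ and $v_0$ a unit vector in $u^\perp$. Let $g$ be an independent standard Gaussian vector, and let $v$ be its normalized projection onto $u^\perp$. The reflection
\[
\Omega=\bI-2ww^\top,\qquad w=\frac{v-v_0}{\|v-v_0\|},
\]
fixes $u$ and exchanges $v_0$ and $v$.

The law of $A_0$ is invariant under conjugation by orthogonal matrices fixing $u$. So $v_0$ is uniform on the sphere of $u^\perp$, and conjugation by $\Omega$ carries the conditional law of $A_0$ at the value $v_0$ to its conditional law at the value $v$. Since $v$ is also uniform, $\Omega A_0\Omega$ has the law of $A$. We take $A=\Omega A_0\Omega$.

Now $A\bone=\theta_1\bone+\theta_2\sqrt n\,v$. Its entries are obtained from those of $g$ by one increasing affine map, whose slope is $1+o(1)$ by \eqref{eq:entries}. The labels depend only on the ranking of $g$ and on the counts. They are therefore independent, uniform on $[K]$, and independent of $A_0$. By Theorem \ref{thm:rigid}, $(A_0,\ell)$ is $(C\kappa^2K^{-1/4}+o(1))$-rigid.

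\paragraph{Rigidity of $(A,\ell)$.}
We have $A-A_0=wz^\top+zw^\top$, where $z=-2A_0w+2(w^\top A_0w)w$ has norm at most $2\kappa$. The vectors $v,v_0$ are independent and uniform on the sphere of $u^\perp$. So $\|v-v_0\|\ge1$ and $\sum_iw_i^4\le C/n$.

Every label class has at most $2n/K$ vertices. By Cauchy--Schwarz, the restriction of $w$ to any class has norm at most $CK^{-1/4}$. Since each $X\in\cX(\ell,\ell)$ is block diagonal,
\[
\max\{\|Xw\|,\|X^\top w\|\}\le CK^{-1/4}\|X\|_F .
\]
The difference
\[
\ip{X}{AYA}-\ip{X}{A_0YA_0}=\ip{X}{(A-A_0)YA}+\ip{X}{A_0Y(A-A_0)}
\]
expands into four terms. Each contains one of $X^\top w$, $Y^\top w$, $Yw$, $Xw$, so the difference has absolute value at most $C\kappa^2K^{-1/4}\|X\|_F\|Y\|_F$. Applying \eqref{eq:mix} to both matrices gives $\|A\circ A-A_0\circ A_0\|=o(1)$. Thus $(A/2,\ell)$ is $\delta$-rigid once $K$ is large enough.

\paragraph{Label errors.}
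Take $\pi^*=\mathrm{id}$. Since $\|(B-A)\bone\|\le\sigma_0\sqrt n$, at most $\sigma_0n$ vertices have $|(B\bone)_i-(A\bone)_i|>\sqrt{\sigma_0}$. Call them displaced. By the Glivenko--Cantelli theorem for $g$, every interval of length $4\sqrt{\sigma_0}$ contains at most $2\sqrt{\sigma_0}\,n$ entries of $A\bone$.

It follows that the two ranks of a vertex that is not displaced differ by at most $3\sqrt{\sigma_0}\,n$. Its label can change only if its rank is this close to one of the $K-1$ class boundaries. So $\pi^*$ has at most $7K\sqrt{\sigma_0}\,n$ label errors, and it satisfies \eqref{eq:admissible} when $\sigma_0$ is small enough.

\paragraph{Completing the proof.}
If $\pi$ satisfies \eqref{eq:admissible}, then $\|AB^\pi-\bI\|_\infty\le\sigma_0+o(1)$ by \eqref{eq:entries}. Hence $\pi$ is $(1/8)$-stable for $(A/2,B/2)$. By Theorem \ref{thm:exact}, $\pi^*$ is among the candidates.

If both $\pi_1$ and $\pi_2$ satisfy \eqref{eq:admissible}, then $\|A^\omega-A\|\le2\sigma_0$. For $\omega(i)\ne i$, this gives
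\[
\sum_kA_{ik}A^\omega_{ik}-(A^2)_{i,\omega(i)}\ge1-2\sigma_0-o(1)\ge\frac12 .
\]
This is \eqref{eq:criterion} for $A/2$, so $\pi_1=\pi_2$ by Lemma \ref{lem:unique}. \qed

\section{Conclusion}

A constant number of random bits per vertex can replace the randomness of the edges in spectral graph matching. For every near-Ramanujan graph of degree at least $C\log^3n$, such labels allow polynomial-time exact recovery under adversarial noise, up to within $\eps d$ of the limit of identifiability. For orthogonally invariant matrices, the degrees supply the labels.

The results have limits. Theorem \ref{thm:graph} uses side information, so it does not solve noisy isomorphism for unlabeled worst-case graphs. Without the mixing condition we obtain candidate lists, not exact recovery. The constants are very large, and we have not tested the method numerically. Our analysis says nothing about the doubly stochastic relaxation, whose behavior was left open in \cite{FMWX1} and was recently analyzed for $\sigma=o(n^{-1/2}/\log^4n)$ in \cite{MVVW}.

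Two questions seem natural. What is the least label entropy that suffices at a given noise level? Does Theorem \ref{thm:list} extend to the bounded part of the spectrum of every graph of large degree, with no gap separating that part from the outliers?

\appendix

\section{Two standard estimates}

\begin{lemma}\label{lem:chernoff}
Let $S_\alpha$ be finitely many independent positive semidefinite $m\times m$ matrices, with $\|S_\alpha\|\le b$ and $\|\sum_\alpha\E S_\alpha\|\le a$. For $p\ge\max(1,\log m)$,
\[
\E_p\Big\|\sum_\alpha S_\alpha\Big\|\le C(a+pb).
\]
\end{lemma}

\begin{proof}
The matrix Chernoff inequality \cite[Theorem 1.1]{Tro12} gives
\[
\p\Big\{\Big\|\sum_\alpha S_\alpha\Big\|\ge t\Big\}\le m\,(ea/t)^{t/b}\qquad\text{for }t\ge a .
\]
Hence the norm exceeds $e^2a+b(\log m+x)$ with probability at most $e^{-x}$, for every $x\ge0$. Integrating this tail proves the claim.
\end{proof}

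\begin{lemma}\label{lem:poly}
If $f(s)=\sum_{k=0}^rc_ks^k$ satisfies $|f|\le1$ on $[0,s_0]$, then $|c_k|\le7^rs_0^{-k}$.
\end{lemma}

\begin{proof}
Rescale so that $s_0=1$. By Bernstein's lemma \cite[Section 5.5]{Ran}, a polynomial of degree at most $r$ that is bounded by $1$ on $[-1,1]$ is bounded by $\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^r$ at each complex $\zeta$. Taking $\zeta=2s-1$ gives $|f(s)|\le(3+\sqrt{10})^r\le7^r$ on the circle $|s|=1$. Cauchy's estimate completes the proof.
\end{proof}

\end{document}
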